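# An elementary proof of Heinemann's necessary condition for neural network learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heinemann (2000) considers a cobweb model with bounded i.i.d. shocks, in which agents train a neural network by backpropagation with gains $t^{-\kappa}$, $0<\kappa\le1$. His main result is that a given (approximate) rational expectations equilibrium is learned with positive probability only if the coefficient of expectational feedback is below one. His argument rests on a general instability theorem for stochastic algorithms. This paper gives a short, self-contained proof, which compares two histories that differ in a few late shocks. It uses no differential equation, invariant manifold or estimate of escape probabilities. The only nondegeneracy required is a positive mean-squared error at the equilibrium. This holds whenever the error term has positive variance, and it cannot be dropped.

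*JEL classification:* C45; D83

*Keywords:* Adaptive learning; Neural networks; Stochastic approximation

## 1. Introduction

When forecasts affect the variable being forecast, correcting a forecast may enlarge the next error. Whether agents can learn rational expectations therefore depends on the strength of this feedback. In the linear cobweb model with least squares learning, the critical value of the feedback coefficient $\alpha$ is one (cf. Bray and Savin, 1986; Marcet and Sargent, 1989). According to Heinemann (2000, Proposition 3.3), $\alpha<1$ remains necessary when the agents use a neural network, even a misspecified one.

Heinemann observes that for $\alpha>1$ the equilibria are unstable points of an associated differential equation. This calculation takes a few lines. The difficult step, from an unstable differential equation to nonconvergence of the random algorithm, is taken from Ljung (1977). Ljung's theorem requires the update to have a nonsingular covariance matrix, which fails, for instance, if a hidden unit has output weight zero.

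Several other proofs of this step are known. Pemantle (1990), Benaïm (1999) and Mertikopoulos et al. (2020) construct a function that measures the distance from an invariant manifold. They then show by martingale estimates that noise in all directions keeps this distance from tending to zero. Raimond and Tarrès (2023), who correct and extend Brandière and Duflo (1996), need noise only in the unstable subspace, but work with square-summable gains. Qiu et al. (2026) dispense with such noise by a pathwise Lyapunov–Perron construction, provided that the initial value has a density.

The present paper replaces this machinery with two observations. First, two paths that receive the same future shocks cannot both converge to the equilibrium if their difference has a substantial unstable component. Second, the occurrence of any event is almost unaffected when one sufficiently late shock is drawn anew. If convergence had positive probability, redrawing a shock could therefore not displace the estimate in an unstable direction. The constant term of the network shows that it does, at least if the error term has positive conditional variance. A short supplement, in which finitely many shocks are redrawn, removes this last restriction.

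The ingredients have precedents. Jin et al. (2017) and Fang et al. (2019) study escape from saddle points by comparing two nearby paths, and invariant cones are classical in stability theory. The closest work is Qiu et al. (2026), where a change of variables removes the random part of the linearization. I use a variant of that device, based on weighted noise averages as in Wang et al. (1997). The second observation is the approximation argument familiar from the zero–one law of Hewitt and Savage (1955). What is new, to my knowledge, is its use in place of an escape estimate, together with the supplement in Section 4.

The next section describes the model and states the theorem. Section 3 contains the basic argument, which settles all identified equilibria, independent errors with positive variance, and all cases in which Ljung's covariance condition holds. Section 4 treats the remaining case.

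## 2. The model

### 2.1. Reduced form and network

The endogenous variable is determined by

$$p_t=\alpha p_t^e+g(x_t)+\varepsilon_t. \tag{1}$$

The pairs $(x_t,\varepsilon_t)$ are i.i.d. and bounded, with $E[\varepsilon_t\mid x_t]=0$ and $E[\varepsilon_t^2]=\sigma^2$. The function $g$ is continuous on a compact set containing the values of $x_t$.

Put $z_t=g(x_t)+\varepsilon_t$ and call $\xi_t=(x_t,z_t)$ the *shock* of period $t$. Its distribution has compact support $K$. A *history* is a sequence $\omega=(\xi_1,\xi_2,\dots)$ in $K$, and histories carry the product measure.

Expectations are $p_t^e=f(x_t,\theta_t)$, where

$$f(x,\theta)=q_0+\sum_{i=1}^m q_i\,S\Big(w_{i,0}+\sum_{j=1}^k w_{i,j}x_j\Big),\qquad S(s)=\frac1{1+\exp(-s)}. \tag{2}$$

The vector $\theta$ collects all weights, beginning with $q_0$. Only two properties of $f$ will be used: it is smooth, and $q_0$ enters as an additive constant.

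### 2.2. The learning algorithm

Let $a=\alpha-1$. The forecast error $p-p^e$ equals $e(\theta,\xi)=af(x,\theta)+z$, so backpropagation takes the form

$$\theta_{t+1}=\theta_t+\gamma_{t+1}H(\theta_t,\xi_t),\qquad H(\theta,\xi)=e(\theta,\xi)\,\nabla f(x,\theta). \tag{3}$$

All derivatives are taken with respect to $\theta$, a prime denotes transposition, and $|\cdot|$ is the Euclidean or operator norm. The initial value $\theta_1$ is arbitrary but fixed. An initial value that is random and independent of the shocks is covered by conditioning. The gains are $\gamma_t=t^{-\kappa}$ with $0<\kappa\le1$, and hence

$$0<\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le1. \tag{4}$$

### 2.3. The necessary condition

The mean-squared error is $\lambda(\theta)=E[e(\theta,\xi)^2]$. Heinemann's set of (approximate) rational expectations equilibria is

$$\Theta^L=\{\theta\mid \nabla\lambda(\theta)=0,\ \nabla^2\lambda(\theta)\text{ is positive semidefinite}\}.$$

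An equilibrium is *identified* if the Hessian is positive definite.

**Theorem 2.1** (Heinemann, 2000, Proposition 3.3). *Let $\theta^*\in\Theta^L$ and $\lambda(\theta^*)>0$. If $\Pr(\theta_t\to\theta^*)>0$, then $\alpha<1$.*

Since $\lambda(\theta)\ge\sigma^2$, the condition $\lambda(\theta^*)>0$ is automatic if $\sigma^2>0$. It is not spelled out in the original, but the statement is false without it. If $\lambda(\theta^*)=0$, a process started at $\theta^*$ makes no errors and stays there, whatever the value of $\alpha$.

## 3. Nonconvergence towards (approximate) rational expectations

Suppose from now on that $\Pr(\theta_t\to\theta^*)>0$. Up to and including Proposition 3.4, both $\alpha$ and $\theta^*$ are arbitrary. Write $e(\xi)=e(\theta^*,\xi)$ and $v(\xi)=\nabla f(x,\theta^*)$. The Jacobian matrix

$$DH(\theta^*,\xi)=a\,v(\xi)v(\xi)'+e(\xi)\,\nabla^2f(x,\theta^*) \tag{5}$$

is symmetric, and so is its expectation $J$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $J$ with positive eigenvalues.

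We first average the fluctuations $N_t=DH(\theta^*,\xi_t)-J$, which are independent, bounded and have mean zero. Define

$$Z_1=0,\qquad Z_{t+1}=Z_t+\gamma_{t+1}(N_t-Z_t). \tag{6}$$

By (4), $(1-\gamma_{t+1})\gamma_t\le\gamma_{t+1}$. By induction, $Z_t$ is thus a linear combination of $N_1,\dots,N_{t-1}$ whose weights lie in $[0,\gamma_t]$ and sum to at most one. The squared weights sum to at most $\gamma_t$.

Hoeffding's (1963) inequality states that $\Pr(|\sum X_s|\ge\delta)\le2\exp(-\delta^2/(2\sum b_s^2))$ for independent $X_s$ with mean zero and $|X_s|\le b_s$. Each entry of $Z_t$ therefore exceeds $\delta$ in absolute value with probability at most $2\exp(-c\delta^2t^\kappa)$, where $c>0$ is a constant. These probabilities are summable, so $Z_t\to0$ almost surely. By Egorov's theorem, almost sure convergence on an event is uniform outside a subset of arbitrarily small probability. Hence:

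**Proposition 3.1.** *There is a measurable set $A$ of histories with $\Pr(A)>0$ on which $\theta_t\to\theta^*$ and $Z_t\to0$ uniformly.*

Now take two histories $\omega,\tilde\omega\in A$ that agree from period $n$ on, and put

$$d_t=\theta_t(\omega)-\theta_t(\tilde\omega),\qquad y_t=(I-Z_t(\omega))\,d_t .$$

In the following calculation, $o(1)$ denotes a term that tends to zero as $t\to\infty$, uniformly over all such pairs and all $n\le t$. For $t\ge n$ both paths receive the same shock. Integrating $DH$ along the segment between them gives

$$d_{t+1}-d_t=\gamma_{t+1}\,[J+N_t+o(1)]\,d_t .$$

By (6), the term $N_t$ cancels when we pass to $y_t$:

$$\begin{aligned}
y_{t+1}-y_t&=(I-Z_{t+1})(d_{t+1}-d_t)-(Z_{t+1}-Z_t)\,d_t\\
&=\gamma_{t+1}[J+o(1)]\,d_t=\gamma_{t+1}[J+o(1)]\,y_t .
\end{aligned} \tag{7}$$

Suppose that $P\ne0$, and let $\mu$ be the smallest positive eigenvalue of $J$. Fix $\eta>0$ and define

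$$W(y)=|Py|-\eta\,|(I-P)y| .$$

If $\gamma|J|\le1$, applying $I+\gamma J$ to $y$ multiplies $|Py|$ by at least $1+\gamma\mu$ and does not increase $|(I-P)y|$. For large $t$, (7) therefore yields

$$W(y_{t+1})\ge W(y_t)+\gamma_{t+1}\big[\mu|Py_t|-o(1)\,|y_t|\big].$$

If $W(y_t)>0$, then $|y_t|\le(1+1/\eta)|Py_t|$, and the bracket is nonnegative once $t$ exceeds some $T(\eta)$. For $n>T(\eta)$, a positive value of $W(y_n)$ would thus imply $W(y_t)\ge W(y_n)>0$ for all $t\ge n$. This is impossible, since both paths converge to $\theta^*$ and so $y_t\to0$.

Consequently $|Py_n|\le\eta|y_n|$ for $n>T(\eta)$. Because $\eta$ is arbitrary and $y_n=(I+o(1))d_n$, we get the following statement, which is trivial if $P=0$.

**Proposition 3.2.** *There are numbers $\eta_n\to0$ such that $|Pd_n|\le\eta_n|d_n|$ for any two histories in $A$ that agree from period $n$ on.*

It remains to find such pairs of histories. Draw spare shocks $\zeta=(\zeta_0,\dots,\zeta_L)$ from the distribution of $\xi_t$, independently of each other and of $\omega$. A *word* is a nonempty list of spare shocks in which no index is repeated. To *write* a word of length $l$ at $n$ means to substitute it for $\xi_n,\dots,\xi_{n+l-1}$ in $\omega$. The resulting history has the same distribution as $\omega$. Let $M$ be the number of words, and call $n$ *good* if each of the $M$ resulting histories lies in $A$.

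Given $\delta>0$, choose a set $B$ of histories that depends on finitely many periods only and satisfies $\Pr(A\,\triangle\,B)<\delta$. This is possible because such sets form an algebra that generates the product $\sigma$-algebra. For large $n$, writing at $n$ does not affect membership in $B$. If $\omega\in A$ and $n$ is not good, then either $\omega\in A\setminus B$ or one of the $M$ resulting histories lies in $B\setminus A$. Thus, for all large $n$,

$$\Pr(\omega\in A,\ n\text{ is not good})\le(M+1)\delta .$$

Since $\delta$ is arbitrary, the event that $\omega\in A$ and no $n\ge T$ is good has probability zero for every $T$. This proves:

**Proposition 3.3.** *For every $L$ and almost every $(\omega,\zeta)$ with $\omega\in A$, infinitely many periods are good.*

Take $L=1$ and such a pair $(\omega,\zeta)$. Writing $\zeta_0$ or $\zeta_1$ at a good $n$ gives two histories in $A$ that agree from period $n+1$ on, with

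$$d_{n+1}=\gamma_{n+1}\,[H(\theta_n(\omega),\zeta_0)-H(\theta_n(\omega),\zeta_1)].$$

Apply Proposition 3.2, divide by $\gamma_{n+1}$, and let $n\to\infty$ through good periods. The result is $PH(\theta^*,\zeta_0)=PH(\theta^*,\zeta_1)$. Since $\zeta$ is independent of $\omega$ and $\Pr(A)>0$, this holds for almost all pairs $(\zeta_0,\zeta_1)$. By continuity it holds for all pairs in $K$. We have obtained:

**Proposition 3.4.** *If $\Pr(\theta_t\to\theta^*)>0$, then $PH(\theta^*,\xi)$ is constant on $K$.*

Now let $\theta^*\in\Theta^L$ with $\lambda(\theta^*)>0$. We must show that $\alpha\ge1$ leads to a contradiction.

If $\alpha=1$, the first coordinate of (3) reads $q_{0,t+1}=q_{0,t}+\gamma_{t+1}z_t$. If $z$ is constant, it is nonzero because $\lambda(\theta^*)=E[z^2]$, and $q_{0,t}$ diverges. Otherwise, Proposition 3.3 supplies two histories in $A$ that differ in one period only and have different values of $z$ there. Their values of $q_{0,t}$ differ by a fixed nonzero amount ever after, so they cannot have the same limit.

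Let $\alpha>1$. Since $\nabla\lambda(\theta^*)=2aE[H(\theta^*,\xi)]$ and $\nabla^2\lambda(\theta^*)=2aJ$, the update has mean zero at $\theta^*$ and $J$ is positive semidefinite. Proposition 3.4 then gives

$$e(\xi)\,Pv(\xi)=0\qquad\text{for all }\xi\in K. \tag{8}$$

Because $\partial f/\partial q_0=1$, Eq. (5) shows that the first column of $J$ is $aE[v]$. Moreover, $P$ is now the projection onto the range of $J$, and the first coordinate of $v$ is one. Hence

$$E[Pv]=E[v]\ne0. \tag{9}$$

Eqs. (8) and (9) give an immediate contradiction in each of the usual situations:

(a) Suppose that $E[\varepsilon^2\mid x]>0$ almost surely, as is the case if $\varepsilon$ is independent of $x$ and $\sigma^2>0$. Then $E[e^2\mid x]>0$. Since $v$ depends on $x$ alone, (8) forces $Pv=0$ almost surely, contrary to (9).

(b) Suppose that $H(\theta^*,\xi)=ev$ has a nonsingular covariance matrix, as in Ljung's theorem. Then (8) forces $P=0$, contrary to (9).

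(c) Suppose that $\theta^*$ is identified. Then $P=I$, and (8) forces $\lambda(\theta^*)=0$.

## 4. A more general error term

The model only requires $E[\varepsilon\mid x]=0$, so the forecast error at $\theta^*$ might vanish wherever $Pv\ne0$. A single shock then fails to excite the unstable directions. We show that an error can nevertheless be passed on to these directions in finitely many steps. Throughout, $\alpha>1$, and (8) and (9) are in force.

Call $\zeta_0,\dots,\zeta_L\in K$, with $L\ge0$, a *chain* if $e(\zeta_0)\ne0$ and $v(\zeta_i)'v(\zeta_{i+1})\ne0$ for all $i<L$. Let $C$ be the set of endpoints of chains. It is nonempty because $\lambda(\theta^*)>0$. It is open in $K$ because $v$ is continuous and $v'v\ge1$.

The vector $u=E[v\,1_C]$ therefore has first coordinate $\Pr(C)>0$. For $\xi\in K\setminus C$, the vector $v(\xi)$ is orthogonal to all values of $v$ on $C$, and hence to $u$. Together with (9), this gives

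$$(Pu)'E[v]=u'E[v]=|u|^2>0 .$$

Thus $Pu\ne0$, and some chain ends at a point with $Pv\ne0$.

The chains of that length with this property form a nonempty open subset of $K^{L+1}$, which has positive probability. By Proposition 3.3 we can fix one of them, together with a history $\omega\in A$, such that infinitely many periods are good. Write $v_i=v(\zeta_i)$, and cut the chain at the first index with $Pv_i\ne0$, again denoted by $L$. Good periods remain good. By (8) we have $L\ge1$ and

$$Pv_{L-1}=0,\qquad Pv_L\ne0,\qquad e(\zeta_L)=0. \tag{10}$$

Below, $o(1)$ refers to $n\to\infty$ through good periods. Every estimate that occurs is at most $L+1$ steps away from $\theta_n(\omega)$ and so tends to $\theta^*$.

Start from $\theta=\theta_n(\omega)$, and let $i$ be the largest index with $e(\theta,\zeta_i)\ne0$. For large $n$ it exists, because $e(\zeta_0)\ne0$. If $i\le L-2$, use $\zeta_i$ as the next shock, and let $\gamma$ be the current gain. By the mean value theorem, the error at $\zeta_{i+1}$ changes from zero to

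$$a\gamma\,e(\theta,\zeta_i)\,[v_{i+1}'v_i+o(1)]\ne0 .$$

The largest index with a nonzero error has therefore increased. Repeating this step, we use distinct indices below $L-1$ and arrive at a period $t$ and an estimate $\theta$ for which

$$r=e(\theta,\zeta_{L-1})\qquad\text{and}\qquad s=e(\theta,\zeta_L)$$

are not both zero. Along a subsequence of good periods, one of the following cases holds.

(a) $s\ne0$ and $r/s$ is bounded. Complete the word either with $\zeta_L$ or with $\zeta_{L-1}$. The two estimates differ by

$$d_{t+1}=\gamma_{t+1}\,s\,\big[v_L-(r/s)\,v_{L-1}+o(1)\big]. \tag{11}$$

(b) $r\ne0$ and $s/r\to0$. Complete the word either with $\zeta_{L-1},\zeta_L$ or with $\zeta_L,\zeta_{L-1}$. (This is the commutator device of control theory.) With $F=H(\cdot,\zeta_{L-1})$ and $G=H(\cdot,\zeta_L)$, the two estimates differ by

$$\begin{aligned}
d_{t+2}={}&(\gamma_{t+1}-\gamma_{t+2})\,[F(\theta)-G(\theta)]\\
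&+\gamma_{t+2}\,[G(\theta+\gamma_{t+1}F(\theta))-G(\theta)]\\
&-\gamma_{t+2}\,[F(\theta+\gamma_{t+1}G(\theta))-F(\theta)].
\end{aligned}$$

Here $F(\theta)=r[v_{L-1}+o(1)]$ and $G(\theta)=r\,o(1)$. By (5) and (10), $DG(\theta^*)=a\,v_Lv_L'$. By (4), $\gamma_{t+1}-\gamma_{t+2}=\rho_t\gamma_{t+1}\gamma_{t+2}$ with $0<\rho_t\le1$. Therefore

$$d_{t+2}=\gamma_{t+1}\gamma_{t+2}\,r\,\big[\rho_t\,v_{L-1}+a\,(v_L'v_{L-1})\,v_L+o(1)\big]. \tag{12}$$

In both (11) and (12), the scalar factor is nonzero and the bracket is bounded. By (10), the image of the bracket under $P$ tends to a nonzero multiple of $Pv_L$. The ratio $|Pd|/|d|$ thus stays away from zero. But the two histories arise from words of equal length written at a good period, so they lie in $A$ and agree afterwards. This contradicts Proposition 3.2 and completes the proof of Theorem 2.1. ∎

## 5. Conclusions

The necessity of $\alpha<1$ can be established directly from the learning algorithm. An event of positive probability survives the redrawing of a few late shocks, whereas for $\alpha\ge1$ convergence to an equilibrium with positive mean-squared error does not. The argument covers every initial value, every $\kappa\in(0,1]$, discrete as well as continuous bounded shocks, and misspecified or unidentified equilibria.

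Like the original proposition, the theorem concerns convergence to a given parameter vector under the reduced form (1). It does not say that learning succeeds when $\alpha<1$. The independence of the shocks over time is used in both Proposition 3.1 and Proposition 3.3, so models with lagged variables would require further arguments.
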